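\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofend}{\hfill$\square$\medskip}

\begin{document}

\title{Wetting Transition of Friendly Walkers, Delta Bose Gas,\\
and Gaussian Random Matrix Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $n\ge 3$ friendly walkers, that is, non-crossing simple random
walks with arbitrary positive weights for shared sites and bonds. For every
fixed $n$ we determine the order of the wetting transition at all critical
points outside a set of codimension two in the space of weights. The
transition is of first order where pairs of walkers are subcritical. It is
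of second order where pairs are critical, triples are repulsive and larger
groups are subcritical, as happens in the walker representation of directed
site-bond percolation. At such a point the partition function is asymptotic
to a constant times $(\log t)^{-n(n-1)(n-2)/6}$, and the free energy has an
explicit amplitude proportional to $n(n^2-1)$. The diffusion scaling limit
in the critical window is the delta Bose gas, whose endpoint density tends
to that of the Gaussian orthogonal ensemble at the wet end of the window.
If triples are also critical the logarithm disappears, and raising the
triple weight alone produces a transition of infinite order.
\\
PACS numbers: 05.40.-a, 05.50.+q, 68.08.Bc
\end{abstract}

\maketitle

Fisher \cite{Fis84} used non-crossing random walks to describe interfaces
in two-dimensional wetting, and analyzed the transition at which two
attracting walkers unbind. Tsuchiya and Katori \cite{TK98} and Cardy and
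Colaiori \cite{CC99} found that directed percolation is the formal limit
$n\to0$ of $n$ such walkers, now called friendly walkers (see also
\cite{Kat00}). Katori and Tanemura \cite{KT} showed that the rescaled
endpoints of vicious walkers, which never meet, have the eigenvalue law of
the Gaussian orthogonal ensemble (GOE), and they suggested that this picture
extends to the wet phase of friendly walkers. Exact results on the way that
phase ends have, to our knowledge, been confined to few walkers. Isozaki and
Yoshida \cite{IY} described the paths for $n=2$. Generating functions are
known for $n=3$ \cite{Ess03,TOR,OR25}, and Tabbara {\it et al.} \cite{TOR}
found both a second-order and a first-order boundary. For general $n$ and
site weights, Tanemura and Yoshida \cite{TY03} studied the location and
shape of the critical surface. The Bethe ansatz and the renormalization
group predict that $n$ lines unbind like a delta Bose gas unless the
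many-body attraction is strong \cite{HLL94}.

Here we determine the critical behavior for every $n$. The obstacle is that
three walkers have two relative coordinates, so that triple collisions are
marginal and do not disappear from the partition function at large scales.
The interactions are not small, and no determinantal formula is available.
We show that each triple of walkers costs exactly one factor of $\log t$.
With this estimate we obtain the scaling limit in the whole critical window,
which joins the GOE law of \cite{KT} to the bound phase. The same
logarithmic exponent was predicted by the renormalization group for the
reaction $3A\to\emptyset$ \cite{MRZ}, and an analogous law for pair
collisions of independent planar walks was proved in \cite{CMP}.

The model is the following. Fix $n\ge3$ and positive weights $w_k,b_k$,
$2\le k\le n$, and put $w_1=b_0=b_1=1$. Consider walks
$R^1_s\le\cdots\le R^n_s$, $0\le s\le t$, with steps $\pm1$, started from
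integers $x_1\le\cdots\le x_n$ of equal parity. A configuration has weight
$2^{-nt}$, multiplied by $w_k$ for each space-time site at a time $s<t$ that
holds exactly $k$ walkers, and by $b_k$ for each bond that carries exactly
$k$ walkers. Let $Z_t(x)$ be the total weight, $\mu_t$ the normalized
measure, and $F=\lim_{t\to\infty}t^{-1}\log Z_t(x)\ge0$ the free energy. The
natural parameters are
\begin{equation}
u_k=m_kw_k,\qquad m_k=2^{-k}\sum_{j=0}^k b_jb_{k-j}.
\label{eq:u}
\end{equation}
We call the system {\it wet} if $F=0$, and {\it strictly wet} if it stays
wet when $w_2,\dots,w_n$ are multiplied by some common factor greater than
one. A {\it critical point} is wet but not strictly wet. We check below that
a wet system has $u_2\le1$, and that it has $u_3\le1$ if $u_2=1$.

A point is called {\it regular} if $u_2=1$, $u_3\le1$, and the system is wet
when $w_4,\dots,w_n$ are multiplied by some common factor greater than one.
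Regular points are critical. We also check that $u_2=1$ and
$u_3,\dots,u_n\le1$ imply regularity. For fixed $b$, H\"older's inequality
shows that $F$ is convex in $(\log w_k)$. The wet points with $u_2=1$
therefore form a convex subset of a hyperplane, and its relative interior
consists of regular points. Thus, {\it outside a set of codimension two,
a critical point either has $u_2<1$ or is regular with $u_3<1$.}

Let $B=(B_1,\dots,B_n)$ be a standard Brownian motion, started from $0$
unless we say otherwise, and let
\[
L(s)=\sum_{i<j}\int_0^s\delta(B_i(r)-B_j(r))\,dr
\]
be its collision local time. The weight $e^{\kappa L}$ defines the delta
Bose gas in imaginary time. We write
\[
\Phi(y)=(2\pi)^{-n/2}e^{-|y|^2/2}\prod_{i<j}(y_j-y_i),
\]
which on $y_1<\cdots<y_n$ is proportional to the GOE density.

\begin{theorem}
Fix a regular point and an initial configuration $x$. Put
$\nu=n(n-1)(n-2)/6$ if $u_3<1$, and $\nu=0$ if $u_3=1$.

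(a) There is $A(x)\in(0,\infty)$ such that, as $t\to\infty$,
\begin{equation}
Z_t(x)=\bigl(A(x)+o(1)\bigr)(\log t)^{-\nu}.
\label{eq:main}
\end{equation}

(b) Let the weights $(w^{(t)},b^{(t)})$ differ from those of the regular
point by $O(t^{-1/2})$, and suppose that
$(1+2b_2)\sqrt t\,(u_2^{(t)}-1)\to\kappa\in\mathbb R$. Then their partition
function satisfies
\[
(\log t)^{\nu}Z^{(t)}_t(x)\to A(x)\,\E e^{\kappa L(1)}.
\]
Under their measure, the interpolated path $(t^{-1/2}R_{ts})_{0\le s\le1}$
converges in law to the increasing rearrangement of $B$ under the normalized
weight $e^{\kappa L(1)}$. In particular, at the regular point itself the
limit consists of $n$ independent Brownian motions put in increasing order.

(c) The endpoint of the limit has density $\rho_\kappa/\E e^{\kappa L(1)}$
on $y_1<\cdots<y_n$, where, with $e_i$ the coordinate vectors,
\begin{equation}
\rho_\kappa(y)=n!\int_{[0,\infty)^{n(n-1)/2}}
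e^{\kappa\sum_{i<j}s_{ij}}\,
\Phi\Bigl(y+\sum_{i<j}s_{ij}(e_j-e_i)\Bigr)\prod_{i<j}ds_{ij}.
\label{eq:rho}
\end{equation}
As $\kappa\to-\infty$, $|\kappa|^{n(n-1)/2}\rho_\kappa\to n!\,\Phi$ in
$L^1$, so the endpoint law tends to the GOE law.
\end{theorem}

\begin{theorem}
The following hold as $\eps\downarrow0$.

(a) Let the weights differ from those of a regular point by $O(\eps)$, and
suppose that $(1+2b_2)(u_2(\eps)-1)/\eps\to\kappa$. Then, with
$\kappa_+=\max(\kappa,0)$,
\[
F=\frac{n(n^2-1)}{24}\,\kappa_+^2\eps^2+o(\eps^2).
\]

(b) At a regular point with $u_3=1$, multiply $w_3$ alone by $1+\eps$. Then
\[
\log F=-\frac{\gamma}{\eps}+O(1),\qquad
\gamma=\frac{\pi}{\sqrt3\,(b_2+b_3)}.
\]

(c) At a critical point with $u_2<1$, multiply $w_2,\dots,w_n$ by
$e^{\eps}$. Then $c\eps\le F\le n\eps$ for some $c>0$.
\end{theorem}

Two examples show what these results say. In directed percolation with site
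and bond probabilities $p_s$ and $p_b$, the expected number of $n$-tuples of
non-crossing open paths of length $t$ from the origin is
$(2p_sp_b)^{nt}Z_t(0)$, with $w_k=p_s^{1-k}$ and $b_k=p_b^{1-k}$. (The final
sites are not required to be open.) Here
\[
u_k=\frac{1+(k-1)p_b/2}{(2p_sp_b)^{k-1}}.
\]
On the curve $4p_sp_b=2+p_b$ we have $u_2=1$, and Bernoulli's inequality
gives $u_k<1$ for $k\ge3$. So the whole curve is regular, and
(\ref{eq:main}) holds on it with $\nu=n(n-1)(n-2)/6$. For pure site
percolation and pure bond percolation, respectively,
\[
F\sim\tfrac23\,n(n^2-1)\bigl(\tfrac34-p_s\bigr)^2
\quad(p_s\uparrow\tfrac34),\qquad
F\sim\tfrac{27}{32}\,n(n^2-1)\bigl(\tfrac23-p_b\bigr)^2
\quad(p_b\uparrow\tfrac23).
\]
The pair potential $w_k=e^{\beta k(k-1)/2}$, $b_k=1$, behaves differently.
It has $u_3=32/27>1$ when $u_2=1$. Its transition therefore occurs at
$u_2<1$ and is of first order for every $n\ge3$.

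\medskip
We begin the proofs by writing the model as a perturbation of a reversible
chain. The letters $c,C$ denote positive constants that may depend on $n$,
on the weights, and on the initial configuration when that is fixed. Label
the walkers and forget their order. At a site holding $k$ walkers, choose
$j$ with probability $2^{-k}b_jb_{k-j}/m_k$, move a uniformly chosen set of
$j$ of them up, and move the others down. Do this independently at different
sites. Call the chain $X_s$ and its kernel $P$. Each coordinate is a simple
random walk. (For $b\equiv1$ this is the $n$-point motion in a uniform
random environment \cite{BC17}.) Let $U(x)$ be the product of the $u_k$ over
the occupied sites, and put
\[
M_t=\prod_{s<t}U(X_s),\qquad T=UP .
\]
Then $Z_t(x)=\E_xM_t=T^t1(x)$, and $\mu_t$ is the law of the rearranged path
under $M_t\,d\Prob_x/Z_t(x)$. We write $\mu_t$ for this labelled measure
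too.

Except when discussing scaling limits of paths, we identify configurations
that differ by a common translation. They form a lattice $\Lambda_n$ of
dimension $d=n-1$ in the Euclidean hyperplane $\sum x_i=0$. Let $S_k$ be the
set of configurations in which some site holds at least $k$ walkers. It is a
finite union of subspaces of codimension $k-1$. Let $m(x)$ be the product of
$k!\,m_k$ over the occupied sites. The probability of a move times $m(x)$
equals $2^{-n}\prod j!\,b_j$, where the product runs over the bonds used and
$j$ is their occupation. This is unchanged by time reversal, so the
conductances $\omega(x,y)=m(x)P(x,y)$ are symmetric. They lie between two
positive constants on the edges of a Cayley graph of $\Lambda_n$ with a loop
at each vertex. Off $S_2$ we have $m=U=1$, and the step is that of
independent walks.

The operator $T$ is self-adjoint on $\ell^2(m/U)$, and
\[
\cH(f):=\langle f,(1-T)f\rangle=\cE(f)+\sum_xm\,(U^{-1}-1)f^2,
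\qquad
\cE(f)=\frac12\sum_{x,y}\omega(x,y)\bigl(f(x)-f(y)\bigr)^2 .
\]
Since $T^{2t}(x,x)^{1/2t}\to\|T\|$ and $Z_t(x)\le Ct^{d/2}\|T\|^t$, we have
$e^F=\|T\|$. The same argument applies to two groups of $k$ and $n-k$
walkers with no interaction between the groups. Their free energy is
$F_k+F_{n-k}$, where the subscript is the number of walkers. Moving the
groups apart in a finitely supported test function gives
$F_n\ge F_k+F_{n-k}$, and so $F_n\ge F_k\ge0$. Thus the system is wet exactly
when $\cH\ge0$. In that case there is a positive $h$ with $Th\le h$, obtained
as a limit of normalized resolvent kernels. The chains on $\Lambda_2$ and
$\Lambda_3$ are recurrent, so they have functions with $f(0)=1$ and
arbitrarily small energy $\cE(f)$. This shows that $F>0$ if $u_2>1$, or if
$u_2=1$ and $u_3>1$.

By Delmotte's theorem \cite{Del99}, every reversible chain on this graph with
conductances between two positive constants satisfies, for $t\ge1$,
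\begin{equation}
P^t(x,y)\le \Gamma_t(x,y):=Ct^{-d/2}e^{-c|x-y|^2/t},
\qquad
P^t(x,y)\ge ct^{-d/2}\ \ \text{if } |x-y|\le c\sqrt t .
\label{eq:gauss}
\end{equation}
Hence $\Prob_x(X_t\in S_k)\le Ct^{-(k-1)/2}$. In particular the expected
number of visits to $S_4$ is bounded uniformly in $x$, and by Khasminskii's
lemma that number has a uniformly bounded exponential moment. This proves
that $u_2=1$ and $u_3,\dots,u_n\le1$ imply regularity.

Starting from $S_3$, the chain makes on average at least $c\log t$ visits to
$S_3$ in $t$ steps. The strong Markov property and the upper bound in
(\ref{eq:gauss}) then give, for any such chain and $t\ge2$,
\begin{align}
\Prob_x(X_s\in S_3\text{ for some }t\le s\le3t)&\le C/\log t
&&\text{for all }x,
\label{eq:hit1}\\
\Prob_x(X_s\in S_3\text{ for some }s\le t)&\le C_\eta/\log t
&&\text{if }\mathrm{dist}(x,S_3)\ge\eta\sqrt t .
\label{eq:hit2}
\end{align}
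Indeed, the expected number of visits in $[t,4t]$ in the first case, and in
$[0,2t]$ in the second, is bounded.

The first lemma controls groups of four or more walkers, whose interaction
may be attractive.

\begin{lemma}
At a regular point there is a function $h$ with $1\le h\le C$ and
$h-Th=(1-U)_+$. Moreover $T^t(x,y)\le\Gamma_t(x,y)$ for suitable constants,
and $\sup_{x,t}\E_xM_t^p<\infty$ for some $p>1$.
\end{lemma}

\noindent{\it Proof.}
We first show that $\sum_tT^t\one_{S_4}$ is bounded. We may assume $n\ge4$,
so that $d\ge3$. For $y\in S_4$ let $K(x,y)$ be the total $T$-weight of the
paths of positive length from $x$ to $y$ that avoid $S_4$ at intermediate
times. Since $U\le1$ off $S_4$, we have $\sum_yK(x,y)\le C$, and
(\ref{eq:gauss}) gives $K(x,y)\le C(1+|x-y|)^{2-d}$. By regularity there are
$\delta>0$ and a positive $h'$ with $(1+\delta\one_{S_4})Th'\le h'$. Stopping
at the first return gives $(1+\delta)Kh'\le h'$ on $S_4$. The kernel $K$ is
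self-adjoint on $\ell^2(S_4,m/U)$, so by Schur's test its norm there is at
most $q=(1+\delta)^{-1}$.

We pass to the supremum norm by an argument familiar from weighted Schur
algebras \cite{Bar87}. Put
\[
\alpha_j=\sup_{x\in S_4}\sum_yK^j(x,y),\qquad
\beta_j=\sup_{x\in S_4}\sum_yK^j(x,y)(1+|x-y|)^{1/2}.
\]
A ball of radius $r\ge1$ contains $O(r^{d-3})$ points of $S_4$, so
$\beta_1<\infty$. Both sequences are submultiplicative. Let $\alpha,\beta>0$
be their growth rates. The weight is subadditive, so
$\beta_{2j}\le2\alpha_j\beta_j$ and hence $\beta\le\alpha$. Splitting the sum
at $|x-y|=r$ gives $\alpha_j\le Cr^{d/2}q^j+r^{-1/2}\beta_j$. With
$r=e^{\eta j}$ this yields
$\alpha\le\max(qe^{\eta d/2},\alpha e^{-\eta/2})$ for every $\eta>0$.
Therefore $\alpha\le q<1$, and
$\sum_tT^t\one_{S_4}=\one_{S_4}+\sum_{j\ge1}K^j1$ is bounded.

The function $(U-1)_+$ is supported on $S_4$, so
$h=1+\sum_{t\ge0}T^t(U-1)_+$ is bounded. As $T1=U$, it satisfies
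$h-Th=(1-U)_+$. The kernel $T(x,y)h(y)/h(x)$ is sub-Markov, has conductances
$\omega(x,y)h(x)h(y)$, and loses mass only on $S_3$. Returning the lost mass
to the loops gives a Markov chain $\hat P$ which dominates this kernel and
satisfies (\ref{eq:gauss}). This proves the bound on $T^t$, and
$Z_t\le T^th\le C$. Finally, for $p>1$ close to one the parameters $u_k^p$,
with the same $b$, are again regular. Their partition function is
$\E_xM_t^p$.
\proofend

Next we construct the potential kernel of three walkers.

\begin{lemma}
There is a permutation-invariant function $a\ge0$ on $\Lambda_3$ with
$a(0)=0$ and $(P-1)a=\gamma\one_{\{0\}}$, where $\gamma$ is as in
Theorem 2(b). The difference $a(\xi)-\log(1+|\xi|^2)$ is bounded and has
finite energy.
\end{lemma}

\noindent{\it Proof.}
Let $\varphi=\log(1+|\xi|^2)$ and $v=(P-1)\varphi$. The steps have mean zero,
and off the three lines that form $S_2$ they have unit covariance. Taylor's
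formula gives $v=O(|\xi|^{-2})$ on these lines and $v=O(|\xi|^{-3})$ off
them. Hence $\sum|v(\xi)|\log(2+|\xi|)<\infty$. Let $\cG^0$ be the Green
function of the chain killed at $0$. Comparison of effective resistances with
those of $\mathbb Z^2$ gives
$\cG^0(\xi,\xi')\le\cG^0(\xi',\xi')\le C\log(2+|\xi'|)$. So $\chi=\cG^0v$ is
bounded, and $\cE(\chi)\le\sum m|v|\,\cG^0|v|<\infty$. The function
$a=\varphi+\chi$ vanishes at $0$, is harmonic elsewhere, and tends to
infinity. It is nonnegative by the minimum principle.

To find $Pa(0)$, take a smooth radial cutoff $\zeta$ equal to one near $0$,
and put $\zeta_r=\zeta(\cdot/r)$. Summation by parts gives
$m(0)Pa(0)=-\cE(\zeta_r,a)$. As $r\to\infty$ we have $\cE(\zeta_r,\chi)\to0$,
because $\cE(\zeta_r)$ is bounded and the energy of $\chi$ outside a large
ball tends to zero. The lattice $\Lambda_3$ has density $\sqrt3/4$, so
\[
-\cE(\zeta_r,\varphi)\to-\frac{\sqrt3}{8}\int\nabla\zeta\cdot
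\nabla\log|\xi|^2\,d\xi=\frac{\sqrt3\,\pi}{2}.
\]
Since $m(0)=\frac32(b_2+b_3)$, we obtain $Pa(0)=\gamma$.
\proofend

Let $g(\xi)$ be $\one_{\{0\}}(\xi)$ plus the maximum of $|a(\xi')-a(\xi)|$
over the neighbors $\xi'$ of $\xi$. Lemma 2 gives
\begin{equation}
g(\xi)\le C(1+|\xi|)^{-1}+g_0(\xi),\qquad g_0\in\ell^2(\Lambda_3).
\label{eq:g}
\end{equation}
For a set $\tau$ of three labels, let $x_\tau\in\Lambda_3$ be their relative
configuration. These walkers move as an isolated three-walker system unless
at least two of them share a site with a walker outside $\tau$. In that case
$x_{\tau'}=0$ for some triple $\tau'\ne\tau$. Therefore
\begin{equation}
\Bigl|\E_x\,a\bigl((X_1)_\tau\bigr)-a(x_\tau)-\gamma\one\{x_\tau=0\}\Bigr|
\le Cg(x_\tau)\sum_{\tau'\ne\tau}\one\{x_{\tau'}=0\}.
\label{eq:drift}
\end{equation}
The next lemma says that different triples interfere only weakly.

\begin{lemma}
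For $\tau\ne\tau'$, $t\ge1$ and all $x$,
\[
\sum_y\Gamma_t(x,y)g(y_\tau)g(y_{\tau'})\le\frac Ct,\qquad
\sum_y\Gamma_t(x,y)g(y_\tau)\one\{y_{\tau'}=0\}\le\frac C{t^{5/4}} .
\]
\end{lemma}

\noindent{\it Proof.}
Choose $I$ with $2^I\le\sqrt t<2^{I+1}$. Divide $\Lambda_3$ into the shells
$A_i=\{2^i\le1+|\xi|<2^{i+1}\}$, $0\le i<I$, and the remainder $A_I$. We claim
that
\[
\sum_y\Gamma_t(x,y)\,g(y_\tau)^2\,\one\{y_\tau\in A_i,\ y_{\tau'}\in A_j\}
\le Ct^{-1}2^{j-I}.
\]
Measure positions from one walker of $\tau$, and bound $\Gamma_t$ by a
product of one-dimensional Gaussian kernels. Sum first over a coordinate in
$\tau'\setminus\tau$. If $j<I$ it has $O(2^j)$ admissible values, which gives
a factor $C2^{j-I}$. If $j=I$ we drop the constraint. The other coordinates
outside $\tau$ give a bounded factor. The last two coordinates give $C/t$ by
(\ref{eq:g}): for $i<I$ use $\sum_{A_i}g^2\le C$, and on $A_I$ use
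$g\le Ct^{-1/2}+g_0$. This proves the claim.

The same bound holds with the two triples exchanged. By the Cauchy--Schwarz
inequality, the part of the first sum of the lemma with $y_\tau\in A_i$ and
$y_{\tau'}\in A_j$ is at most $Ct^{-1}2^{(i+j)/2-I}$. Sum over $i$ and $j$
for the first assertion. For the second, take $j=0$ and use $g(0)\ge1$.
\proofend

We can now prove Theorem 1(a). If $u_3=1$, then $U=1$ off $S_4$. So $M_t$ is
almost surely eventually constant, and it is bounded in $L^p$ by Lemma 1.
Thus $Z_t(x)\to\E_xM_\infty\in(0,\infty)$.

Suppose that $u_3<1$, and fix $x$. We first show that $Z_t$ varies slowly, up
to constant factors. The sequence $z_t=T^th(x)$ is nonincreasing and
comparable to $Z_t$. Moreover $z_t/h(x)$ is the survival probability of the
chain $\hat P$ of Lemma 1 with killing on $S_3$. To die between times $2t$
and $4t$, the chain must survive to time $t$ and then visit $S_3$ in
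$[2t,4t]$. So (\ref{eq:hit1}) gives $z_{2t}-z_{4t}\le Cz_t/\log t$. For
$r_j=z_{2^{j+1}}/z_{2^j}$ this reads
\[
1-r_j\le\frac{C}{j\,r_{j-1}} .
\]
The expected number of visits of $X$ to $S_3$ before time $t$ is $O(\log t)$,
so Jensen's inequality gives $Z_t\ge ct^{-C}$. Hence $r_j\ge c$ for
infinitely many $j$. Starting the displayed recursion from a large such $j$,
we get $r_j\ge1/2$ from then on, and then $r_j\to1$. Consequently
\begin{equation}
Z_{\lfloor t/2\rfloor}\le CZ_t,\qquad Z_t=t^{-o(1)} .
\label{eq:slow}
\end{equation}

Put $\tilde a=a+\gamma u_3/(1-u_3)$. The constant is chosen so that
$T\tilde a=\tilde a$ for three walkers. Our approximate harmonic function is
the product over all $\nu$ triples,
\[
J(y)=\prod_\tau\tilde a(y_\tau).
\]
With $l(y)=\log(2+|y|)$ we have $\tilde a(y_\tau)\le Cl(y)$, and we claim that
\begin{equation}
|TJ-J|(y)\le Cl(y)^{\nu-2}\sum_{\tau\ne\tau'}g(y_\tau)g(y_{\tau'})
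+Cl(y)^\nu\one_{S_4}(y).
\label{eq:TJ}
\end{equation}
This is clear on $S_4$. Off $S_4$ we have
$U(y)=\prod_\tau u_3^{\one\{y_\tau=0\}}$, and hence
\[
TJ(y)=\E_y\prod_\tau\bigl(\tilde a(y_\tau)+\delta_\tau\bigr),\qquad
\delta_\tau=u_3^{\one\{y_\tau=0\}}\,\tilde a\bigl((X_1)_\tau\bigr)
-\tilde a(y_\tau).
\]
Here $|\delta_\tau|\le Cg(y_\tau)$, and $g$ is bounded. The terms with two or
more factors $\delta_\tau$ therefore obey (\ref{eq:TJ}). In a term with one
such factor, $\E_y\delta_\tau=0$ unless $y_{\tau'}=0$ for some
$\tau'\ne\tau$. In that case $\tilde a(y_{\tau'})\le Cg(y_{\tau'})$, so this
term obeys (\ref{eq:TJ}) as well.

Let $J_t=T^tJ(x)$. All points reached at time $t$ have $l(y)\le C\log t$. By
Lemma 1, the endpoints for which some $|y_\tau|$ lies outside
$[t^{1/2-\eta},t^{1/2+\eta}]$ have total weight $O(t^{-2\eta})$, for each
small $\eta>0$. This is $o(Z_t)$ by (\ref{eq:slow}). On the other endpoints
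$|\tilde a(y_\tau)-\log t|\le2\eta\log t+C$ for every $\tau$. Letting
$\eta\to0$, we get
\begin{equation}
J_t=(1+o(1))\,Z_t(\log t)^\nu .
\label{eq:Jt}
\end{equation}
To estimate $J_{t+1}-J_t=T^t(TJ-J)(x)$, split time at $\lfloor t/2\rfloor$
and use the Gaussian bound of Lemma 1 on the second half. By (\ref{eq:TJ}),
Lemma 3, (\ref{eq:slow}) and (\ref{eq:Jt}),
\[
|J_{t+1}-J_t|\le CZ_{\lfloor t/2\rfloor}
\left(\frac{(\log t)^{\nu-2}}{t}+\frac{(\log t)^\nu}{t^{3/2}}\right)
\le\frac{CJ_t}{t(\log t)^2}.
\]
The series $\sum_t t^{-1}(\log t)^{-2}$ converges, so $J_t$ has a finite
positive limit $A(x)$. With (\ref{eq:Jt}) this proves (\ref{eq:main}).
\proofend

We turn to the critical window. The perturbation in Theorem 1(b) multiplies
the weight of the first $s$ steps of a path by $e^{V_s}$, where $V_s$ is the
sum of the changes in $\log w_k$ and $\log b_k$ along those steps. Let $N_s$
be the number of visits to $S_2$ before time $s$. With $X$ now viewed in
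$\mathbb Z^n$, put $Y_s=N_s+\max_{r\le s}|X_r-X_0|$. Then
$|V_s|\le Ct^{-1/2}Y_s$.

\begin{lemma}
For every $\theta>0$, $\sup_{y,s\ge1}\E_ye^{\theta Y_s/\sqrt s}<\infty$.
Suppose that $X$ starts from points $y^{(t)}$ such that all
$t^{-1/2}(y^{(t)}_i-y^{(t)}_j)$ converge in $[-\infty,\infty]$. Then
$\bigl(t^{-1/2}(X_{ts}-X_0),V_{ts}\bigr)_{s\ge0}$ converges in law, locally
uniformly, to $(B-B(0),\kappa L)$. Here $B$ starts with the limiting
separations, and infinitely separated pairs do not contribute to $L$.
\end{lemma}

\noindent{\it Proof.}
We have $\sup_y\E_yN_s\le C\sqrt s$. The moment bound follows from
Khasminskii's lemma, applied on blocks whose length is a small multiple of
$s$, and from the maximal Azuma inequality. The coordinates of $X$ are
martingales with steps $\pm1$, and their covariations are bounded by $N_s$.
The martingale central limit theorem gives the convergence to $B$.

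Let $\Xi$ be the difference of the coordinates $i$ and $j$. Its steps lie in
$\{0,\pm2\}$, so with $\mathrm{sgn}\,0=0$,
\[
|\Xi_s|-|\Xi_0|-\sum_{r<s}\mathrm{sgn}(\Xi_r)(\Xi_{r+1}-\Xi_r)
=2\,\#\{r<s:\Xi_r=0\ne\Xi_{r+1}\}.
\]
After rescaling, the sum converges jointly with the path to the corresponding
It\^o integral. For continuous bounded integrands this is the theorem of
Kurtz and Protter \cite{KP91}. Smoothing sgn on an interval of length
$\eta\sqrt t$ makes a rescaled mean-square error $O(\eta+t^{-1/2})$, by
(\ref{eq:gauss}). Tanaka's formula now shows that the number of times the
pair splits, divided by $\sqrt t$, converges to $\int\delta(B_i-B_j)$.

Off $S_3$, a pair at one site splits with probability $1/(1+2b_2)$ and
otherwise shares a bond. There are on average only $O(\log t)$ visits to
$S_3$. The differences between these counts and their compensators are
martingales of variance $O(\sqrt t)$. So the numbers of doubly occupied sites
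and bonds, divided by $\sqrt t$, converge to $(1+2b_2)L$ and $2b_2L$. Finally
(\ref{eq:u}) gives
\[
(1+2b_2)\log\frac{w_2^{(t)}}{w_2}+2b_2\log\frac{b_2^{(t)}}{b_2}
=(1+2b_2)\bigl(u_2^{(t)}-1\bigr)+O(t^{-1}),
\]
and hence $V\to\kappa L$.
\proofend

To prove Theorem 1(b), we first transfer the moment bound to the critical
measure:
\begin{equation}
\sup_{t\ge1}\mu_t\bigl[e^{\theta Y_t/\sqrt t}\bigr]<\infty
\quad\text{for every }\theta>0.
\label{eq:UI}
\end{equation}
Let $t_j=\lfloor2^{-j}t\rfloor$, and let $Y^{(j)}$ be the analogue of $Y$ for
the time interval $[t_{j+1},t_j]$. Then $Y_t\le\sum_jY^{(j)}$, where the sum
is over those $j$ with $t_j\ge1$. Apply the Markov property at the two ends
of this interval. Inside it use H\"older's inequality with Lemmas 1 and 4,
and after it use $\sup_{y,s}Z_s(y)\le C$. Together with (\ref{eq:main}) this
gives
\[
\mu_t\bigl[e^{\theta2^{j/2}Y^{(j)}/\sqrt t}\bigr]
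\le C_\theta Z_{t_{j+1}}/Z_t\le C_\theta2^{j/4}.
\]
Convexity of the exponential, with weights proportional to $2^{-j/2}$, yields
(\ref{eq:UI}).

Now fix $\delta\in(0,1)$ and put $s=\lfloor\delta t\rfloor$. Let $\mu_{s,t}$
be the law of the path that follows $\mu_s$ up to time $s$ and the chain $P$
afterwards. On the event that $S_3$ is not visited during $[s,t]$, we have
$\mu_t=(Z_s/Z_t)\mu_{s,t}$, and $Z_s/Z_t\to1$ by (\ref{eq:main}). Splitting
time at $\lfloor s/2\rfloor$ and using Lemma 1, we find
\[
\mu_s\bigl(\mathrm{dist}(X_s,S_3)\le\eta\sqrt t\bigr)
\le C(\eta^2/\delta+1/s).
\]
By (\ref{eq:hit2}), the event above therefore has $\mu_{s,t}$-probability
tending to one. So $\mu_t$ and $\mu_{s,t}$ merge in total variation. This
remains true if $\delta=\delta_t$ tends to zero slowly enough. For such a
choice, (\ref{eq:UI}) applied to $\mu_s$ shows that $Y_s/\sqrt t\to0$ in
probability. Lemma 4, applied from time $s$, then shows that the rescaled
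path and $V_t$ converge jointly under $\mu_t$ to $(B,\kappa L(1))$. By
(\ref{eq:UI}) the variables $e^{V_t}$ are uniformly integrable. Since the
perturbed measure is proportional to $e^{V_t}\mu_t$ and
$Z_t^{(t)}=Z_t\,\mu_t[e^{V_t}]$, part (b) follows.
\proofend

Formula (\ref{eq:rho}) is a real-space form of the known contour integral for
the delta Bose gas \cite{BC14}, and we verify it directly. Let $p_s$ be the
heat kernel of $B$. For a positive root $\alpha=e_j-e_i$, $i<j$, let
$\partial_\alpha$ be the derivative along $\alpha$, and put
$I_\alpha f(y)=\int_0^\infty e^{\kappa r}f(y+r\alpha)\,dr$. Then
$(\partial_\alpha+\kappa)I_\alpha=-1$. Consider
\[
v_s=\prod_\alpha(1+\kappa I_\alpha)\,p_s
=\prod_\alpha I_\alpha\prod_\alpha(-\partial_\alpha)\,p_s .
\]
The function $\prod_\alpha(-\partial_\alpha)p_s$ is antisymmetric, and it
equals $\Phi$ at $s=1$. Thus $n!\,v_1=\rho_\kappa$, and $v_s$ solves the heat
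equation. The reflection in a simple root $\alpha=e_{i+1}-e_i$ permutes the
other positive roots. So $(\partial_\alpha+\kappa)v_s$ is odd under this
reflection, and it vanishes on $y_i=y_{i+1}$. For ordered $y$ and
$r_\alpha\ge0$ we have
$|y+\sum r_\alpha\alpha|^2\ge|y|^2+c(\sum r_\alpha)^2$. Hence
$|v_s-p_s|\le C\sqrt s\,p_s$ on the ordered region for $s\le1$.

Let $\bar v_s$ be the symmetric extension of $v_s$ from that region. The
boundary condition and the It\^o--Tanaka formula give
$\bar v_1(y)=\E_y[e^{\kappa L(1-s)}\bar v_s(B(1-s))]$. Use the symmetry of
the Feynman--Kac semigroup and let $s\to0$, so that $\bar v_s\to\delta_0$.
This identifies $\bar v_1$ as the density of $B(1)$ under $e^{\kappa L(1)}$
and proves (\ref{eq:rho}). As $\kappa\to-\infty$, each $|\kappa|I_\alpha$ is
an approximate identity in $L^1$, which gives the GOE limit.
\proofend

We next prove Theorem 2(a). Put $t=\lfloor\eps^{-2}\rfloor$, so that Lemma 4
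applies, and write $\Theta=n(n^2-1)\kappa_+^2/24$. We use two published facts.
Let $\mathcal Z$ solve the stochastic heat equation
$\partial_s\mathcal Z=\frac12\partial_y^2\mathcal Z
+\sqrt{\kappa_+}\,\mathcal Z\dot W$, with space-time white noise $\dot W$ and
initial value one. Then $\E_ye^{\kappa_+L(s)}=\E\prod_i\mathcal Z(s,y_i)$
\cite{BeC95}, and $s^{-1}\log\E\mathcal Z(s,0)^n\to\Theta$ \cite{Chen15}. By
H\"older's inequality and translation invariance,
$\E_ye^{\kappa_+L(s)}\le\E\mathcal Z(s,0)^n$ for every $y$.

For the upper bound fix an integer $N$ and put $s=(N+1)t$.
Submultiplicativity gives $e^{sF}\le\sup_x\E_x[M_se^{V_s}]$. The probability
of visiting $S_4$ after time $t$ is $O(t^{-1/2})$, uniformly in $x$. By
H\"older's inequality and Lemmas 1 and 4, such paths contribute $o(1)$. On
the other paths $M_s\le M_t$. Also $\sup_x\E_x[M_te^{V_t}]\le C_0$, with
$C_0$ independent of $N$. Therefore
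\[
\limsup_{\eps\to0}e^{sF}\le C_0\limsup_{\eps\to0}\sup_y\E_ye^{V_{Nt}}
\le C_0\,\E\mathcal Z(N,0)^n .
\]
In the last step we applied Lemma 4 along subsequences of nearly maximizing
points. Letting $N\to\infty$ gives $\limsup tF\le\Theta$.

For the lower bound we may assume $\kappa>0$. McGuire's ground state
\cite{McG64}, $\psi(y)=\exp(-\frac\kappa2\sum_{i<j}|y_i-y_j|)$, is square
integrable in the relative coordinates. Tanaka's formula gives
$\E_y[e^{\kappa L(1)}\psi(B(1))]=e^\Theta\psi(y)$. Let $T_\eps$ be the
operator with the perturbed weights, and put $f(x)=\psi(x/\sqrt t)$. Suppose
that $x/\sqrt t$ tends to a point $y$ with distinct coordinates. Then $M_t=1$
with probability tending to one, by (\ref{eq:hit2}), and Lemma 4 gives
$\liminf T_\eps^tf(x)\ge e^\Theta\psi(y)$. The reversible measure is bounded
and equals one off $S_2$. Riemann sums and Fatou's lemma now give
\[
\liminf_{\eps\to0}e^{tF}\ge\liminf_{\eps\to0}
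\frac{\langle f,T_\eps^tf\rangle}{\langle f,f\rangle}\ge e^\Theta ,
\]
which completes the proof of part (a).
\proofend

For Theorem 2(b) we adapt to triples the separation of diagonal and
off-diagonal terms used for planar point interactions in \cite{DFT94}. Here
$U$ and $T$ refer to the unperturbed point, so $U=1$ off $S_4$. Let
$W_\tau=\{x:x_\tau=0\}$ and $\cG_\lambda=(1+\lambda-P)^{-1}$, where
$0<\lambda<1/2$. Sum (\ref{eq:drift}) along the chain. The errors are
summable by the second bound of Lemma 3. Hence, uniformly in $x\in W_\tau$,
\[
\gamma\sum_{s<t}\Prob_x(X_s\in W_\tau)=\E_xa\bigl((X_t)_\tau\bigr)+O(1)
=\log t+O(1),
\]
where the last equality follows from Lemma 2 and (\ref{eq:gauss}). Abel
summation gives
\begin{equation}
\cG_\lambda\one_{W_\tau}(x)=\gamma^{-1}\log(1/\lambda)+O(1),
\qquad x\in W_\tau .
\label{eq:row}
\end{equation}
For three walkers, $f=\cG_\lambda\one_{\{0\}}$ satisfies
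$T_\eps f\ge(1+\lambda)f$ as soon as $(1+\lambda)f(0)\ge1+1/\eps$. By
(\ref{eq:row}) this holds for $\lambda=e^{-\gamma/\eps-C}$ with $C$ large.
Since $F_n\ge F_3$, the lower bound follows.

For the upper bound, let $W,W'$ be two of the subspaces that form $S_3$ or
$S_4$, and suppose that $W\cap W'$ has codimension at least three. We claim
that the kernel $(1+|x-y|)^{2-d}$ is bounded from $\ell^2(W')$ to
$\ell^2(W)$. Put $\sigma(x)=1+\mathrm{dist}(x,W\cap W')$. For $x\in W$ and
$y\in W'$ we have $1+|x-y|\ge c\sigma(x)$. The sum of $\sigma^{-1/2}$ over the
points of $W'$ in any ball of radius $r\ge1$ is $O(r^{d-5/2})$. This is
immediate if $\dim W'\le d-3$. Otherwise $\dim W'=d-2$, and it holds because
$W\cap W'$ is a proper subspace of $W'$. Summing over dyadic radii gives
\[
\sum_{y\in W'}(1+|x-y|)^{2-d}\sigma(y)^{-1/2}\le C\sigma(x)^{-1/2}.
\]
The same holds with $W$ and $W'$ exchanged, and Schur's test proves the claim.

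Let $\cG^T_\lambda=(1+\lambda-T)^{-1}$. For $n\ge4$, Lemma 1 shows that the
kernels of $\cG_\lambda$, $\cG_\lambda^T$ and $P\cG_\lambda^T$ are at most
$C(1+|x-y|)^{2-d}$, uniformly in $\lambda$. Consider the block operator
\[
\mathcal B=\bigl(\one_{W_\tau}\cG^T_\lambda\one_{W_{\tau'}}\bigr)_{\tau,\tau'}
\quad\text{on}\quad\bigoplus_\tau\ell^2(W_\tau,m/U).
\]
By the claim, its off-diagonal blocks have norm $O(1)$. In a diagonal block
use $\cG^T_\lambda=\cG_\lambda+\cG_\lambda(U-1)P\cG^T_\lambda$. The second
term has norm $O(1)$ by the claim, because $U-1$ is supported on $S_4$. So do
the rows and columns of the first term that are indexed by $S_4$. What
remains is self-adjoint on $\ell^2(m)$, and its norm is at most its largest
row sum. By (\ref{eq:row}),
\[
\|\mathcal B\|\le\gamma^{-1}\log(1/\lambda)+C .
\]
For $n=3$ this is just (\ref{eq:row}).

The perturbed weight $U_\eps$ satisfies
$1-U/U_\eps\le\eps\sum_\tau\one_{W_\tau}$. Hence $\|T_\eps\|\le1+\lambda$
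follows from the inequality
\[
(1+\lambda)\,\eps\sum_\tau\|\one_{W_\tau}f\|^2
\le\langle f,(1+\lambda-T)f\rangle\quad\text{in }\ell^2(m/U).
\]
This inequality is equivalent to $(1+\lambda)\eps\|\mathcal B\|\le1$. It holds
for $\lambda=e^{-\gamma/\eps+C}$ when $C$ is large and $\eps$ is small. Part
(b) is proved.
\proofend

It remains to prove Theorem 2(c). We show that some group of walkers is
already bound at the critical point. The method is a lattice version of the
Hardy and Agmon estimates used for continuum virtual levels in \cite{BBV};
see also \cite{Gri12}. Put $D(x)=1+\min_{i<j}|x_i-x_j|$.

\begin{lemma}
Let $k\ge3$, and suppose that all systems of fewer than $k$ walkers are
strictly wet. There are $c,r>0$ such that every finitely supported $f$ on
$\Lambda_k$ that vanishes for $|x|\le r$ satisfies
\[
\cH(f)\ge\sum_x\bigl(2|x|^{-2}+cD(x)^{-2}\bigr)f(x)^2 .
\]
\end{lemma}

\noindent{\it Proof.}
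Suppose first that the walkers split into two nonempty groups that share no
site on the support of $f$. Then $\cH(f)$ is the form of two independent
groups, and it stays nonnegative when the weights are slightly increased.
Thus $\cH(f)\ge c\sum_{S_2}f^2$. Also $\cH(f)\ge\cE(f)-C\sum_{S_2}f^2$. The
one-dimensional Hardy inequality, applied along the lines on which one
coordinate varies, gives $\sum f^2/D^2\le C(\cE(f)+\sum_{S_2}f^2)$. Together
these show that
\begin{equation}
\cH(f)\ge c_1\sum f^2/D^2 ,
\label{eq:H1}
\end{equation}
where $c_1$ depends only on the weights.

Suppose next that $D\ge r_0$ on the support of $f$, where $r_0$ is large. The
function $\varphi=|x|^{-(k^2-3)/2}\prod_{i<j}|x_i-x_j|$ satisfies
$-\frac12\nabla^2\varphi=\frac18(k^2-3)^2\varphi/|x|^2$ off $S_2$. Its third
derivatives near the support are $O(\varphi/D^3)$. Since
$(k^2-3)^2/8>4$, Taylor's formula gives
\begin{equation}
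\cH(f)\ge\sum\frac{(1-P)\varphi}{\varphi}\,f^2
\ge\sum\Bigl(\frac4{|x|^2}-\frac{C}{r_0D^2}\Bigr)f^2 .
\label{eq:H2}
\end{equation}

For general $f$, choose a function $\vartheta$ that vanishes on $[0,r_0]$,
equals $\pi/2$ beyond some $r_1$, and satisfies
$|\vartheta'(s)|\le\eta/(1+s)$. For each graph $G$ on the $k$ labels put
\[
\chi_G(x)=\prod_{\{i,j\}\in G}\cos\vartheta(|x_i-x_j|)
\prod_{\{i,j\}\notin G}\sin\vartheta(|x_i-x_j|).
\]
Then $\sum_G\chi_G^2=1$, and
\[
\sum_G\cH(\chi_Gf)-\cH(f)=\frac12\sum_{x,y,G}\omega(x,y)f(x)f(y)
\bigl(\chi_G(x)-\chi_G(y)\bigr)^2\le C\eta^2\sum f^2/D^2 .
\]
If $G$ is connected, $\chi_G$ has bounded support, so $\chi_Gf=0$ for large
$r$. For every other $G$, (\ref{eq:H1}) applies to $\chi_Gf$. If $G$ has an
edge, then $D\le1+r_1$ on the support of $\chi_G$. There
$c_1/(2D^2)\ge2/|x|^2$ for $|x|\ge r$, once $r$ is large. If $G$ has no
edge, take the average of (\ref{eq:H1}) and (\ref{eq:H2}). Choosing $\eta$
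small and $r_0$ large, and then $r$ large, proves the lemma with $c=c_1/4$.
\proofend

At a critical point with $u_2<1$, one walker and two walkers are strictly
wet. Let $k$ be the least number of walkers that is not strictly wet. Then
$3\le k\le n$ and $F_k=0$. We work on $\Lambda_k$ and let $\cH_\eps$ be the
form with weights $e^\eps w$. It decreases in $\eps$, so Lemma 5 holds for
$\cH_\eps$ with constants that are uniform for small $\eps$.

Take $\eps_j\downarrow0$. As $F_k(\eps_j)>0$, there are finite connected sets
increasing to $\Lambda_k$ on which the restriction of $T_{\eps_j}$ has Perron
eigenvalue $\lambda_j>1$. Let $\psi_j$ be the eigenfunction, extended by zero
and normalized by $\psi_j(0)=1$. The $\lambda_j$ are bounded, so the
eigenvalue equation bounds $\psi_j$ on each finite set, uniformly in large
$j$. With $\phi(x)=(|x|-r)_+$, the same equation gives
\begin{align*}
\cH_{\eps_j}(\phi\psi_j)
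&=(1-\lambda_j)\|\phi\psi_j\|^2
+\frac12\sum_{x,y}\omega(x,y)\bigl(\phi(x)-\phi(y)\bigr)^2\psi_j(x)\psi_j(y)\\
&\le\frac12\sum_x\psi_j(x)^2\sum_y\omega(x,y)\bigl(\phi(x)-\phi(y)\bigr)^2 .
\end{align*}
The inner sum is bounded, and off $S_2$ it tends to one as $|x|\to\infty$.
By Lemma 5 the left side is at least
$\sum\psi_j^2\phi^2(2|x|^{-2}+c\one_{S_2})$. Outside a fixed ball, this
coefficient of $\psi_j^2$ exceeds the one on the right by at least one. Hence
$\sum\psi_j^2\le C$, uniformly in large $j$.

Since $\cH_{\eps_j}(\psi_j)\le0$, it follows that
$\cH_0(\psi_j)\le C\eps_j$. For a fixed small $\eps>0$ we then have
\[
\cH_\eps(\psi_j)\le\cH_0(\psi_j)-c\eps\,\psi_j(0)^2\le C\eps_j-c\eps .
\]
Letting $j\to\infty$ and using the bound on $\sum\psi_j^2$, we obtain
$F_n(\eps)\ge F_k(\eps)\ge c\eps$. The bound $F_n(\eps)\le n\eps$ holds
because at most $n$ sites are occupied at each time. This completes the proof
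of Theorem 2.
\proofend

To summarize, for every fixed $n\ge3$ the wet phase of friendly walkers ends
in one of two ways, outside a set of codimension two. Either a group of at
least three walkers binds in a first-order transition, or pairs become
critical and the walkers scale to the delta Bose gas. In the second case the
marginal triple collisions do not affect the limiting paths, but they
contribute the factor $(\log t)^{-n(n-1)(n-2)/6}$ to the partition function.
The GOE law of \cite{KT} appears at the wet end of the critical window, where
$\E e^{\kappa L(1)}$ is of order $|\kappa|^{-n(n-1)/2}$. As $\kappa$ scales
like $\sqrt t$, this matches Fisher's exponent $n(n-1)/4$. We have not
treated the critical points with $u_2=1$ that are not regular, nor the
scaling limit of the paths at first-order points, where bound groups and
single walkers may coexist. Our results concern integer $n$, and they make no
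assertion about the limit $n\to0$ that describes the percolation threshold.

\end{document}
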